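# Threshold Policies for LTE-WiFi RAT Selection: A Short Proof for Data Users, and Counterexamples and Sufficient Conditions for Voice Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roy, Chaporkar and Karandikar state, in six lemmas, that optimal Radio Access Technology (RAT) selection in an LTE-WiFi network has a threshold structure. We prove their four lemmas on the placement of data users, under their original assumption, by one pathwise comparison. Their two lemmas on voice blocking are false as stated, so the whole result cannot be proved at full strength. We give counterexamples, and prove corrected versions when the total WiFi throughput is concave beyond the association threshold. If the model is modified by capping the number of data users at the WiFi capacity, the first blocking lemma holds. So does the second, provided that voice calls last on average at least as long as data sessions. In the unmodified model, we also assume a non-decreasing total WiFi throughput and an explicit bound on the voice reward. Blocking is then monotone in the number of data users. Both lemmas hold there if, further, the service rates are equal and the WiFi throughput is concave throughout.

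**Index Terms:** User association, LTE-WiFi offloading, admission control, threshold policy.

## I. Introduction

An operator running both a Long Term Evolution (LTE) cell and a WiFi access point has two decisions to make. It must divide the data users between the two RATs, and it must decide whether to admit voice users, who can use only LTE. A voice user adds little throughput and may displace a data user, so blocking can pay even when there is room.

Roy, Chaporkar and Karandikar [1] model this as a Markov Decision Process (MDP). Their main result, Lemmas 1–6 of [1], says that both decisions follow thresholds. In this paper, we separate the two decisions. The placement of data users does not affect who can be admitted or how fast users leave, so it can be optimized instant by instant. What remains is an admission problem in two variables.

### A. Related Work

The arguments in [1] use a separate sample path exchange for each kind of event, followed by value iteration with twelve cases for pairs of actions. We know of no other proof for this model. The threshold structure is invoked again in the online algorithm of [2].

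The closest work on the admission problem concerns two-class loss systems. Altman, Jiménez and Koole [3] obtain thresholds from submodularity of the value function. Örmeci, Burnetas and van der Wal [4] obtain thresholds and conditions for one class to be always admitted. They prove monotonicity of the thresholds only under restrictive conditions. In these works both classes can be rejected, whereas here data users must be accepted whenever they fit.

Our tools are standard. Propagating inequalities event by event, including through the admission operator, is the method surveyed by Koole [5]. Our Lemma 2 follows the preferred-class idea of [4].

### B. Our Contribution

Theorem 1 proves Lemmas 1–4 of [1] at full strength, treating all events together and using no value function.

For Lemmas 5 and 6 of [1] we fall short of the original statements, necessarily so: Theorem 3 shows that each of their three implications can fail. Theorem 2 proves corrected versions under additional assumptions, for the original model and for a variant with a cap on data users. A monotone recursion for the marginal value of a voice user replaces the twelve cases. For the capped variant, none of the added conditions can simply be dropped.

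Sections II and III describe the model and the problem. Section IV states the structural results, Section V gives the counterexamples, and Section VI concludes. The structural results are proved in the Appendices.

## II. System Model

Voice and data users arrive in independent Poisson streams with positive rates $\lambda_v$ and $\lambda_d$. Their service times are exponential with positive rates $\mu_v$ and $\mu_d$, regardless of the RAT.

### A. State Space

A state $s=(i,j,k)$ counts the voice users, the LTE data users and the WiFi data users. It satisfies $i+j\le C$ and $k\le W$, where $C,W\ge1$. We write

$$n=j+k,\qquad x=(i,n),\qquad |x|=i+n,\qquad N=C+W,$$

and put $v=(1,0)$ and $d=(0,1)$. The *population* $x$ ranges over $\mathcal X=\{x\ge0: i\le C,\ |x|\le N\}$. Given $x$, the possible values of $k$ form the integer interval

$$I(x)=[\max(0,|x|-C),\ \min(n,W)].$$

### B. Action Space and State Transitions

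A voice arrival is blocked ($A_1$), accepted in LTE ($A_2$), or accepted while one data user moves to WiFi ($A_4$). It may not be blocked when the system is empty. A data arrival joins LTE ($A_2$) or WiFi ($A_3$), and is blocked only when both are full. After a departure, the controller does nothing ($A_1$) or moves one data user into the RAT just vacated ($A_5$). Every action must lead to a valid state.

This is the *original model* of [1]. The *capped model* differs in one respect: data arrivals are blocked exactly when $n=W$, so that $\mathcal X=\{0,\dots,C\}\times\{0,\dots,W\}$.

In both models, a data user is accepted exactly when $x+d\in\mathcal X$. A voice user can be accepted exactly when $x$ belongs to

$$\mathcal X_v=\{x\in\mathcal X:x+v\in\mathcal X\}.$$

### C. Rewards

Let $R_{L,V},R_{L,D}\ge0$ be the LTE bit rates, and let $g(k)=kR_{W,D}(k)$ be the total WiFi throughput. The system throughput is $iR_{L,V}+jR_{L,D}+g(k)$. Put $\tilde R(k)=g(k+1)-g(k)$ for $0\le k<W$. The following assumption of [1] is in force throughout.

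**Assumption 1.** For some $k_{th}\in\{0,\dots,W\}$, we have $\tilde R(k)>R_{L,D}$ if $k<k_{th}$, and $\tilde R(k)\le R_{L,D}$ if $k\ge k_{th}$.

## III. Problem Formulation and Solution Methodology

### A. Problem Formulation

For a fixed $\beta\ge0$, we maximize the time-average throughput minus $\beta$ times the rate at which voice users are blocked. The case $\beta=0$ is the unconstrained problem. General $\beta$ gives the Lagrangian for a constraint on the blocking probability.

In the long run, voice users are blocked at rate $\lambda_v-\mu_v\mathbb E[i]$. Up to a constant, the objective is therefore the time average of

$$f(i,j,k)=iR+jR_{L,D}+g(k),\qquad R=R_{L,V}+\beta\mu_v .$$

### B. Conversion to Discrete-Time MDP

We choose the time unit so that $\lambda_v+\lambda_d+(N+2)\max(\mu_v,\mu_d)\le1$, and uniformize at rate one. Under every stationary policy, the empty state is reachable from every state and has a self-loop. Hence the following standard result applies [6, Chs. 8, 9 and 11].

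*Suppose that in a finite MDP every deterministic stationary policy has a single recurrent class, which is aperiodic. Then the value iterates, normalized to vanish at a fixed state, converge to a solution of the average reward optimality equation. Any policy attaining the maxima in that equation is optimal.*

## IV. Structure of the Optimal Policy

### A. Optimal Policy for Data Users

Define *nearest placement* as follows. Whenever a user is admitted or departs, choose the feasible action that leaves $k$ closest to $k_{th}$.

**Theorem 1.** *In either model, under Assumption 1:*

*(i) Consider two states with the same population and with WiFi counts $k$ and $\hat k$, where $\hat k$ lies weakly between $k$ and $k_{th}$. Any policy started from the first can be coupled with a nearest placement policy started from the second, which admits the same users and has at least the same throughput at all times.*

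*(ii) Once the system has been empty, nearest placement maintains*

$$k=k^*(x):=\max\{|x|-C,\ \min(n,k_{th})\}.$$

*This value maximizes the throughput over $I(x)$.*

*Proof.* See Appendix A.

Taking $\hat k=k$ shows that nearest placement is optimal for every $\beta$, and also under any constraint on blocking. Lemmas 1–4 of [1] follow at once.

- If $i+j<C$, then $k>|x|-C$, so (ii) gives $k=\min(n,k_{th})$. Thus WiFi serves the first $k_{th}$ data users and LTE serves the rest (their Lemmas 1 and 2).
- If $i+j=C$ in the original model, a data arrival can only join WiFi, and is blocked when $k=W$ (their Lemma 3).
- Actions $A_2$ and $A_4$ lead to the same population, with WiFi counts $k$ and $k+1$. When both are feasible, (i) shows that $A_4$ is at least as good if $k<k_{th}$, and $A_2$ is at least as good otherwise (their Lemma 4).

Ties are possible, because Assumption 1 allows $\tilde R(k)=R_{L,D}$.

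### B. Optimal Policy for Voice Users

Lemmas 5 and 6 of [1] assert the following for voice arrivals, whenever both states exist.

- **(T1)** Blocking in $(i,j,k)$ implies blocking in $(i,j+1,k)$.
- **(T2)** Blocking in $(i,j,k)$ implies blocking in $(i+1,j,k)$.
- **(T3)** If $i+j=C$, blocking in $(i,j,k)$ implies blocking in $(i+1,j-1,k)$.

Their Lemma 5 consists of (T1) and (T2), and their Lemma 6 is (T3). The second part of each lemma is the contrapositive, with the choice between $A_2$ and $A_4$ settled by Theorem 1 and feasibility.

We use two further assumptions.

**Assumption 2.** $\tilde R(k)$ is non-increasing for $k_{th}\le k<W$.

**Assumption 3.** $\tilde R\ge0$, and $r:=R/\mu_v=\beta+R_{L,V}/\mu_v$ satisfies $r\max(\mu_v,\mu_d)\le R_{L,D}$.

**Theorem 2.** *Under Assumptions 1 and 2, there is an optimal stationary policy that uses nearest placement and has the following properties.*

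*(a) In the capped model, for every $\beta\ge0$, it satisfies (T1) and (T2). It satisfies (T3) if $\mu_v\le\mu_d$.*

*(b) In the original model, under Assumption 3, it satisfies (T1). If also $\mu_v=\mu_d$ and $\tilde R$ is non-increasing on $0\le k<W$, it satisfies (T2) and (T3).*

The proof, completed in Appendix D, rests on a reduction and two lemmas.

By Theorem 1, it suffices to control the population, with reward $F(x)=f(i,n-k^*(x),k^*(x))$. The formula for $k^*$ gives

$$F(x+v)-F(x)=R-\sigma(|x|),\qquad F(x+d)-F(x)=\theta(n)-\sigma(|x|),\tag{1}$$

where

$$\sigma(m)=\begin{cases}0,&m<C+k_{th},\\ R_{L,D}-\tilde R(m-C),&\text{otherwise},\end{cases}\qquad
\theta(n)=\begin{cases}\tilde R(n),&n<k_{th},\\ R_{L,D},&\text{otherwise}.\end{cases}$$

For a function $V$ on $\mathcal X$, define the marginal values

$$a(x)=V(x+v)-V(x),\qquad b(x)=V(x+d)-V(x),$$

each taken as zero if the added user does not fit. Let $p=\max(a,0)$, except that $p(0)=a(0)$, since admission is compulsory in the empty system. Put

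$$P\phi(x)=i\mu_v\phi(x-v)+n\mu_d\phi(x-d)+(1-\lambda_v-\lambda_d-i\mu_v-n\mu_d)\phi(x).$$

With a prime marking the next iterate, value iteration reads

$$V'=F+PV+\lambda_v(V+p)+\lambda_d(V+b).\tag{2}$$

We start from $V=0$. The normalized limit satisfies $V'=V+\gamma$, where $\gamma$ is the optimal average reward. Let $\pi^*$ use nearest placement and admit a voice user exactly when $x=0$ or the limiting $a(x)$ is positive. From any state, $\pi^*$ empties the system in finite mean time and earns $F$ thereafter, so it is optimal.

Let $D_v$ and $D_d$ denote forward differences. Direct subtraction gives, for any constant $c$,

$$D_v(P-c)=(P-c-\mu_v)D_v,\qquad D_d(P-c)=(P-c-\mu_d)D_d.\tag{3}$$

Differencing (2) therefore yields, on $\mathcal X_v$,

$$a'(x)=R-\sigma(|x|)+(P-\mu_v)a(x)+\lambda_v\big[a(x)-p(x)+p(x+v)\big]+\lambda_d\,q(x),\tag{4}$$

where $q(x)=a(x+d)$ if $x+d\in\mathcal X_v$, and $q(x)=a(x)-b(x)$ otherwise.

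Call $(y,w)\in\mathcal X_v^2$ a *pair of type* 1, 2 or 3 if $w-y$ equals $d$, $v$ or $v-d$, respectively. A function $\phi$ has property $(M_l)$ if $\phi(y)\ge\phi(w)$ for every pair of type $l$. If the limiting $a$ has $(M_l)$, then $\pi^*$ satisfies (T$l$). Indeed, whenever admission is feasible in the second state of (T$l$), the two populations form a pair of type $l$.

**Lemma 1.** *In either model, let Assumptions 1 and 2 hold, and let $a$ and $q$ have $(M_l)$. If $l=3$, suppose also that $a$ has $(M_1)$ and that $\mu_v\le\mu_d$. Then $a'$ has $(M_l)$.*

*Proof.* See Appendix B.

Thus only the data arrival term $q$ remains, and it needs attention only where data users are blocked. In the original model we control it with the next lemma.

**Lemma 2.** *In the original model, under Assumptions 1 and 3, every value iterate satisfies $b\ge0$, $b\ge a$ and $a\le r$.*

*Proof.* See Appendix C.

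In words, a data user is never a liability and is worth at least as much as a voice user.

## V. Counterexamples

**Theorem 3.** *For each item below, there is an instance satisfying Assumption 1 in which every optimal stationary policy, randomized or not, has the stated violation among its recurrent states.*

*(i) (T3) fails in either model, with $\beta=0$, $\mu_v>\mu_d$, $\tilde R$ non-increasing, and Assumption 3 satisfied.*

*(ii) (T2) and (T3) fail in the original model, with $\beta>0$, $\mu_v<\mu_d$ and $\tilde R$ non-increasing.*

*(iii) (T1), (T2) and (T3) all fail in either model, with $\beta=0$, $\mu_v<\mu_d$ and $\tilde R\ge0$.*

The three items show, in order, that Theorem 2(a) needs its condition on the service rates, the cap, and Assumption 2. The inductions in [1, Appendices C and D] do not write out the departure terms, and do not follow the changes in the recursion as the RATs fill up. These are the places where the added conditions enter.

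We prove the theorem by three examples, using two observations.

*The sign of $a$ determines the action.* Let a stationary policy have stationary law $\xi$ and voice acceptance probabilities $\alpha(s)$. Averaging $V'=V+\gamma$ over $\xi$ gives

$$\gamma-\sum_s\xi(s)f(s)=\sum_s\xi(s)\Big[F(x)-f(s)+\lambda_v\big(p(x)-\alpha(s)a(x)\big)\Big].$$

Both differences on the right are non-negative. In its non-empty recurrent states, an optimal policy therefore has $f=F$, accepts if $a>0$, and blocks if $a<0$. At the states exhibited below, $k^*$ is the unique maximizer, so $f=F$ forces $k=k^*$.

Data events connect all populations with the same $i$. Those with $i\le1$ are always recurrent, because the empty system must accept.

*We may compute at $\lambda_v=0$.* The optimal pair $(\gamma,V)$, with $V(0)=0$, is that of one of finitely many deterministic admission rules. For each rule, the pair solves a linear system. This system is nonsingular even when arrival rates vanish, since the empty state remains reachable. Its solution is thus continuous in the rates, and at $\lambda_v=0$ it does not depend on the rule. Strict signs of $a$ found at $\lambda_v=0$, or at $\lambda_v=\lambda_d=0$, therefore persist for small positive rates.

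### A. Short Voice Calls

Take $C=2$, $W=3$, $\mu_v=3$, $\mu_d=1$, $R_{L,V}=3$, $R_{L,D}=8$, $\beta=0$ and $(g(1),g(2),g(3))=(10,11,12)$. Then $k_{th}=1$, and $\sigma(m)=7$ for $m\ge3$.

With no arrivals, $V$ is the expected reward until the system empties. Let $|x|=3$. By (1), an extra voice user earns at rate 3 during its lifetime, and costs at rate 7 until the first departure. Hence

$$a(x)=1-\frac7{3(i+1)+n},\qquad a(0,3)=-\frac16,\qquad a(1,2)=\frac18 .$$

For small positive arrival rates, every optimal policy blocks in $(0,2,1)$ and accepts in $(1,1,1)$. This proves (i).

### B. Long Voice Calls

In the original model, take $C=2$, $W=3$, $\lambda_d=12$, $\mu_d=1$, $R_{L,V}=0.1$, $R_{L,D}=1$ and $(g(1),g(2),g(3))=(30,20,10)$. Let $\beta=2.05/\mu_v$, so that $R=2.15$.

For fixed $i$, the stationary law of $n$ is proportional to $12^n/n!$ on $0\le n\le5-i$. Let $\bar F_i$ be the mean of $F(i,\cdot)$ under this law.

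| $i$ | $F(i,n)-iR$ for $n=0,1,\dots$ | $\bar F_i$ |
|---|---|---|
| 0 | 0, 30, 31, 32, 22, 12 | $278496/16553\approx16.8245$ |
| 1 | 0, 30, 31, 21, 11 | $2.15+18144/1237\approx16.8177$ |
| 2 | 0, 30, 20, 10 | $4.30+4680/373\approx16.8469$ |

At $\lambda_v=0$ we have $\gamma=\bar F_0$, and $V$ is the expected integral of $F-\bar F_0$ until the system empties. The voice count stays at $l\ge1$ for an exponential time of mean $1/(l\mu_v)$. The time needed to empty after it reaches zero has bounded mean. The ergodic theorem for the data chain thus gives, as $\mu_v\to0$,

$$\mu_v\,a(0,n)\to\bar F_1-\bar F_0<0,\qquad \mu_v\,a(1,n)\to\tfrac12(\bar F_2-\bar F_0)>0 .$$

Choose $\mu_v$ small, and then $\lambda_v$ small. Every optimal policy blocks in $(0,0,1)$ and $(0,2,1)$, but accepts in $(1,0,1)$ and $(1,1,1)$. This proves (ii).

*Remark.* The recursion displayed in [1, Eq. (3)] pays the throughput once per event, whereas the objective stated there pays it per unit time. Paying per event does not rescue the two lemmas. It amounts to multiplying the throughput by the event rate, which tends to $12+n$ in this example. With $\beta=44/\mu_v$, the three means become approximately $272.25$, $270.87$ and $273.36$, and the same argument applies.

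### C. Non-Concave WiFi Throughput

For a large integer $L$, take $C=5L$, $\mu_v=1$, $\mu_d=2$, $\lambda_d=10L$, $R_{L,V}=2$, $R_{L,D}=3$ and $\beta=0$. Let $\tilde R(0)=6L$, let $\tilde R(k)=0$ for $1\le k<0.8L$, and let $\tilde R(k)=3$ otherwise. Then $k_{th}=1$, and $\sigma(m)$ is 3 for $5L<m<5.8L$ and zero elsewhere.

At $\lambda_v=0$, $a(x)$ is the expected total difference in reward between systems started at $x+v$ and at $x$. Couple them using common arrivals and common departures of shared users. They never differ by more than one user of each kind, and they merge within mean time $1/\mu_v+1/\mu_d$.

As $W\to\infty$, the increments of $F$ stay bounded. Moreover, the probability that a data user is blocked before the extra voice user leaves tends to zero. Hence, in either model,

$$a(x)\to2-3\int_0^\infty e^{-t}\Pr(5L<m_t<5.8L)\,dt,\tag{5}$$

where $m_t$ counts the users in a system started at $x$ with no limit on data users.

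Put $u=e^{-t}$. Then $m_t$ is a sum of independent $\mathrm{Bin}(i,u)$, $\mathrm{Bin}(n,u^2)$ and $\mathrm{Poisson}(5L(1-u^2))$ variables. Let $L\to\infty$ with $x/L\to(\iota,\nu)$ and $\iota>0$. By the law of large numbers and dominated convergence, the integral in (5) tends to the length $G(\iota,\nu)$ of

$$\{u\in(0,1):\ 0<\iota u-(5-\nu)u^2<0.8\}.$$

Solving the quadratics gives

$$G(3,2)=1,\qquad G(4,0)=0.8,\qquad G(4,1)=1-1/\sqrt5,\qquad G(5,0)=0.4 .$$

The first two values exceed $2/3$, so $a<0$ there. The last two are below $2/3$, so $a>0$ there.

To check recurrence, take $n=9L$. The data count alone, divided by $L$, tends to $5+4u^2$. The integral in (5) is thus at most $1/\sqrt5+o(1)$, uniformly in $i$. So $a(i,9L)>0$ for every $i<C$, and an optimal policy visits every population.

Choose $L$ large, then $W$ large, and then $\lambda_v$ small. Every optimal policy blocks in $(3L,2L,1)$ and $(4L,0,1)$, and accepts in $(4L,L,1)$ and $(5L-1,0,1)$. Therefore:

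- (T1) fails between $(4L,0,1)$ and $(4L,L,1)$;
- (T2) fails between $(4L,0,1)$ and $(5L-1,0,1)$;
- (T3) fails between $(3L,2L,1)$ and $(4L,L,1)$.

This proves (iii) and completes the proof of Theorem 3. ∎

## VI. Conclusion

The placement thresholds of [1] hold under Assumption 1 alone, by a pathwise comparison. The blocking thresholds do not, but they follow from recursion (4) under the conditions of Theorem 2.

For the original model under Assumptions 1–3, we have not decided (T2) when $\mu_v\ne\mu_d$, or (T3) when $\mu_v<\mu_d$. These questions are close to the monotonicity problem studied in [4].

## Appendix A: Proof of Theorem 1

Write $f=iR+nR_{L,D}+h(k)$, where $h(k)=g(k)-kR_{L,D}$. By Assumption 1, $h$ increases up to $k_{th}$ and does not increase afterwards.

When the population changes to $y$, the available WiFi counts are exactly

$$\{k+\epsilon,\ k+\epsilon+1\}\cap I(y),\tag{6}$$

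where $\epsilon=0$ for an admission and $\epsilon=-1$ for a departure. In particular, it does not matter which RAT a departing data user leaves.

(i) The rates of voice and data events, and the feasibility of admission, depend only on $x$. The second controller can therefore simulate the first and copy its admissions. In the simulation, it assigns each data departure to LTE or WiFi with probabilities $j/n$ and $k/n$. It suffices to show that $\hat k$ stays between $k$ and $k_{th}$.

If $k=\hat k$, both controllers choose from the same set (6). Its point nearest to $k_{th}$ lies between any other point of it and $k_{th}$.

If $k<\hat k\le k_{th}$, the new counts satisfy $k_{\rm new}\le\hat k+\epsilon\le\hat k_{\rm new}$. Since $I(y)$ is an interval, the value $\hat k+\epsilon\le k_{th}$ is available to the second controller. Nearest placement then gives $\hat k_{\rm new}\le k_{th}$. The case $k>\hat k\ge k_{th}$ is symmetric, using $\hat k+\epsilon+1$.

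(ii) The value $k^*(x)$ is the point of $I(x)$ nearest to $k_{th}$, so it maximizes $h$ on $I(x)$. By its formula, it rises by 0 or 1 at an admission, and falls by 0 or 1 at a departure. If $k=k^*(x)$, then $k^*(y)$ therefore belongs to (6) and is chosen. Finally, $k^*(0)=0$. ∎

## Appendix B: Proof of Lemma 1

We check that each term of (4) has $(M_l)$. For $q$ this is assumed. For the reward term it holds because $\sigma$ is non-decreasing.

*Voice arrivals.* Let $(y,w)$ be a pair of type $l$. The function $a-p$ equals $\min(a,0)$, except at the origin, where it is zero. Since $w\ne0$, we get $(a-p)(y)\ge(a-p)(w)$. Also $p(y+v)\ge p(w+v)$, because either $w+v\notin\mathcal X_v$ and the right side vanishes, or $(y+v,w+v)$ is again a pair of type $l$.

*Departures.* Put $s_1=-D_da$, $s_2=-D_va$ and $s_3=s_2-s_1$, taking differences within $\mathcal X_v$. Property $(M_l)$ says that $s_l\ge0$. By (3), the corresponding differences of $(P-\mu_v)a$ are

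$$(P-\mu_v-\mu_d)s_1,\qquad (P-2\mu_v)s_2,\qquad (P-2\mu_v)s_3+(\mu_d-\mu_v)s_1 .$$

By our choice of time unit, $P-c$ has non-negative coefficients for $c\le2\max(\mu_v,\mu_d)$. The domain of each $s_l$ is closed under removing a user, so no boundary terms arise. The required expression is therefore non-negative. ∎

## Appendix C: Proof of Lemma 2

The inequalities hold for $V=0$. Assume them for $V$, and note that they imply $b\ge p$. Outside $\mathcal X_v$ we have $a'=0$, so only $b'\ge0$ needs proof there.

In (4), the bracket and $q$ are at most $r$, and $\sigma\ge0$. Hence $a'\le R+(1-\mu_v)r=r$.

For $|x|<N$, differencing (2) gives

$$b'(x)=\theta(n)-\sigma(|x|)+(P-\mu_d)b(x)+\lambda_v\big[b(x)-p(x)+p(x+d)\big]+\lambda_d\,b(x+d).$$

Here $\theta-\sigma$ is either $R_{L,D}$ or a value of $\tilde R$. Thus $b'\ge0$.

Put $z=b-a$ on $\mathcal X_v$. Subtracting (4) gives

$$z'(x)=\theta(n)-R+(P-\mu_d)z(x)+(\mu_v-\mu_d)a(x)+\lambda_v\zeta(x)+\lambda_d\,z(\bar x).\tag{7}$$

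Here $\bar x=x+d$ if $|x|\le N-2$ and $\bar x=x$ otherwise, while

$$\zeta(x)=z(x)+p(x+d)-p(x+v).$$

The identity

$$z(x)+a(x+d)-a(x+v)=z(x+v)\qquad(x+v\in\mathcal X_v)\tag{8}$$

shows that

$$\zeta(x)\ge z(x)\ \text{ if }p(x+v)=0,\qquad \zeta(x)\ge z(x+v)\ \text{ otherwise}.\tag{9}$$

In particular, $\zeta\ge0$. Recall also that $\theta\ge R_{L,D}$.

If $\mu_v\le\mu_d$, then $\theta-R+(\mu_v-\mu_d)a\ge R_{L,D}-\mu_dr\ge0$. If $\mu_v>\mu_d$, then $\theta-R\ge R_{L,D}-\mu_vr\ge0$, and

$$(P-\mu_d)z+(\mu_v-\mu_d)a=(P-\mu_v)z+(\mu_v-\mu_d)b\ge0.$$

In both cases, $z'\ge0$. ∎

## Appendix D: Proof of Theorem 2

We prove the required properties $(M_l)$ by induction from $V=0$. They then pass to the limit. By Lemma 1, it suffices to check them for $q$.

(a) In the capped model, $q(i,n)=a(i,\min(n+1,W))$. This shift sends a pair of type 1 to a pair of type 1 or to a single point. It sends type 2 to type 2, and type 3 to type 3 or type 2. Thus $q$ inherits $(M_1)$ and $(M_2)$ from $a$, and has $(M_3)$ whenever $a$ has $(M_2)$ and $(M_3)$. This proves (a).

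(b) In the original model, $q(x)=a(x+d)$ for $|x|\le N-2$, and $q(x)=-z(x)$ for $|x|=N-1$. Only pairs that reach level $N-1$ need checking.

For such a pair of type 1, $q(x)-q(x+d)=b(x+d)$, which is non-negative by Lemma 2. So every iterate $a$ has $(M_1)$, and (T1) follows.

Now let $\mu_v=\mu_d$, and let $\tilde R$ be non-increasing. We show together that $a$ has $(M_3)$ and that $z$ has $(M_1)$. By (8), these two statements read

$$z(x+d)\le z(x)\le z(x+v),\tag{10}$$

each inequality being asserted where its arguments lie in $\mathcal X_v$.

Assume (10). For a pair of type 3 at level $N-1$,

$$q(x+d)-q(x+v)=z(x+v)-z(x+d)\ge0.$$

Hence $a'$ has $(M_3)$.

Next consider (7). The term containing $\mu_v-\mu_d$ vanishes, and $\theta$ is non-increasing. The term $(P-\mu_d)z$ has $(M_1)$ by (3), and $z(\bar x)$ has it directly. It remains to show that $\zeta(x+d)\le\zeta(x)$ for a pair $(x,x+d)$ of type 1.

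If $p(x+2d)=0$, then (9) and (10) give

$$\zeta(x+d)\le z(x+d)\le z(x)\le\zeta(x).$$

Otherwise, $x+2d\in\mathcal X_v$ and $a(x+d)\ge a(x+2d)>0$. For both $y=x$ and $y=x+d$, identity (8) then gives

$$\zeta(y)=\min\{z(y)+a(y+d),\ z(y+v)\},$$

with the second entry omitted if $i+1=C$. Since $a$ and $z$ have $(M_1)$, neither entry increases from $y=x$ to $y=x+d$. This completes the induction and proves (T3).

Finally, any pair $(x,x+v)$ of type 2 has $x+d\in\mathcal X_v$. Therefore $a(x)\ge a(x+d)\ge a(x+v)$, which gives (T2). ∎
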